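\documentclass[10pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\def\ba{\mathbf{a}}
\def\bp{\mathbf{p}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bxi{\boldsymbol{\xi}}
\def\bbg{\mathbf{g}}
\def\R{\mathbb{R}}
\def\bcero{\mathbf{0}}
\def\buno{\mathbf{1}}

\title[Lower bounds for a fixed point method]{Exponential lower bounds for a fixed point method in constrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the worst-case number of iterations of Pedregal's fixed point method on smooth convex programs with prescribed Lagrange multipliers, and with no bound on conditioning. The method is built from a fixed smooth kernel $H$ with $H''>0$ and $H'$ ranging over $(0,\infty)$. Suppose each optimal multiplier is within $50\%$ of its initial guess, and let $\delta$ be the Euclidean norm of the relative errors. If $1/H'(t)\le1-H''(0)t$ for all $t$, the dual gap after $j$ steps is $O(\delta^2/j)$. For every other kernel, in particular for every kernel finite on the whole line, and for large $\delta$, there is a strongly convex program on which the gap and the constraint violation exceed one for $\exp(c\delta^2)$ steps. This order is sharp when $H'$ decays at most exponentially. For $H(t)=e^t$ we find the leading term of the exponent whenever some initial multiplier is at least its optimal value. An explicit program with two variables and two linear constraints takes more than $10^{100}$ iterations.
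\end{abstract}

\maketitle

{\bf Key Words.} Multiplier methods, exponential penalties, worst-case complexity.

\vspace{10pt} {\bf AMS(MOS) subject classifications.} 65K05, 90C25, 90C60.

\section{Introduction}
Consider the mathematical program
\begin{equation}\label{prog}
\hbox{Minimize in }\bx\in\R^N:\quad f(\bx)\quad\hbox{subject to}\quad \bbg(\bx)\le\bcero,
\end{equation}
where $f$ and the components $g_1,\dots,g_m$ of $\bbg$ are smooth and convex. A vector $\overline\by$ is a multiplier for \eqref{prog} if, for some $\overline\bx$,
\begin{equation}\label{kkt}
\nabla f(\overline\bx)+\overline\by\cdot\nabla\bbg(\overline\bx)=\bcero,\quad
\overline\by\cdot\bbg(\overline\bx)=0,\quad \overline\by\ge\bcero,\quad \bbg(\overline\bx)\le\bcero.
\end{equation}
Pedregal \cite{pedregal} proposed to find $\overline\by$ as a fixed point of a map attached to the master function
$$
L(\bx,\by)=f(\bx)+\sum_{k=1}^m H\big(y^{(k)}g_k(\bx)\big).
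$$
His procedure is the following.
\begin{enumerate}
\item Initialization. Put $\by_0=\buno$, the vector of ones.
\item Step $j\ge1$.
\begin{enumerate}
\item Let $\bx_j$ be a minimizer of $L(\cdot,\by_{j-1})$.
\item Put $y_j^{(k)}=y_{j-1}^{(k)}H'\big(y_{j-1}^{(k)}g_k(\bx_j)\big)$ for $k=1,\dots,m$.
\end{enumerate}
\end{enumerate}
Any other positive $\by_0$ reduces to $\buno$ when $g_k$ is replaced by $y_0^{(k)}g_k$, so the components of $\overline\by-\buno$ are relative errors of the initial guess. We omit the stopping test, which does not alter the iterates.

Section 2 of \cite{pedregal} asks that $H$ be defined on all of $\R$, so that each step is unconstrained, and that
\begin{equation}\label{design}
H>0,\quad H'>0,\quad H'(0)=1,\quad H''>0,\quad H''(+\infty)=+\infty.
\end{equation}
The choice made there is $H(t)=e^t$. For it, \cite[Theorem 1.2]{pedregal} asserts convergence when $L$ is coercive in $\bx$ and the program is \emph{well-balanced}, meaning that the minimizer of $L(\cdot,\by)$ is feasible once all the components of $\by$ are large. No rate is given. We ask how good a rate can be added to this statement, and whether a better $H$ would help. To locate the obstruction we also allow barriers.

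\begin{definition}
A kernel is a smooth function $H$ on an interval $(-\infty,t_\infty)$, $0<t_\infty\le+\infty$, such that $H''>0$, $H'(0)=1$, $H'(-\infty)=0$, and both $H$ and $H'$ tend to $+\infty$ at $t_\infty$. It is extended by $+\infty$ outside this interval. Program \eqref{prog} is admissible if it has a multiplier and $L(\cdot,\by)$ is coercive for every $\by>\bcero$.
\end{definition}

Every smooth function satisfying \eqref{design} is a kernel with $t_\infty=+\infty$. We measure progress by the dual gap
$$
\Delta_j=f(\overline\bx)-d(\by_j),\qquad d(\by)=\inf_\bx\,[f(\bx)+\by\cdot\bbg(\bx)],
$$
which is nonnegative and nonincreasing for $j\ge1$. Let $J_H(\overline\by)$ be the least $j\ge1$, possibly infinite, such that $\Delta_j<1$ for every admissible program with multiplier $\overline\by$.

The classical methods supply the benchmark. Put $\delta=|\overline\by-\buno|$, in the Euclidean norm. With unit penalty parameter, the quadratic and the exponential methods of multipliers both satisfy $\Delta_j\le\delta^2/j$, however badly conditioned the data may be \cite{guler,chenteboulle}. For Pedregal's iteration, a bound of this kind depends on the inequality
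\begin{equation}\label{logcond}
\frac1{H'(t)}\le1-H''(0)\,t\quad\hbox{for all }t<t_\infty.
\end{equation}
It is an equality for $H(t)=-\log(1-t)$. It fails for every kernel with $t_\infty=+\infty$, since its right-hand side becomes negative.

\begin{theorem}\label{main}
Let $H$ be a kernel. There are positive constants $c$, $C$, $\delta_0$, depending only on $H$, such that the following holds for every $m$ and every $\overline\by\in[1/2,3/2]^m$.
\begin{enumerate}
\item If \eqref{logcond} holds, then $\Delta_j\le C\delta^2/j$ for every admissible program with multiplier $\overline\by$.
\item If \eqref{logcond} fails and $\delta\ge\delta_0$, there is a smooth, strongly convex $f$ such that the program
\begin{equation}\label{orthant}
\hbox{Minimize in }\bx\in\R^m:\quad f(\bx)\quad\hbox{subject to}\quad\bx\le\bcero
\end{equation}
is admissible and well-balanced, has solution $\bcero$ and unique multiplier $\overline\by$, and
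$$
\Delta_j>1,\quad\max_k x_j^{(k)}>1\qquad\hbox{for }2\le j\le e^{c\delta^2}.
$$
\item If $|\log H'(t)|=O(|t|)$ as $t\to-\infty$, then $\Delta_j\le(e^{C\delta^2}-1)/j$ for every admissible program with multiplier $\overline\by$.
\end{enumerate}
\end{theorem}

Thus the requirement that each step be unconstrained already forces an exponential worst case. If every multiplier is guessed with an error of one per cent, each smooth $H$ in \eqref{design} needs a number of steps exponential in $m$, while the classical methods need $O(m)$. For kernels covered by both (2) and (3), $\log J_H(\overline\by)$ is of exact order $\delta^2$ when $\delta$ is large. The theorem concerns exact minimization with a fixed kernel, as in \cite{pedregal}. We claim no bound on the conditioning of $f$ in (2).

For the kernel selected in \cite{pedregal} there are explicit examples, and they give the leading term of the exponent. Put
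$$
\psi(u)=\max_{t\in\R}\,t(u-e^t),\qquad u>0.
$$
This function is nonnegative, behaves like $(u-1)^2/4$ near $u=1$, and like $u\log u$ at infinity.

\begin{theorem}\label{expthm}
Let $H(t)=e^t$, and let $\overline\by\in\R^m$ satisfy $0<\mu\le1$, where $\mu=\min_k\overline y^{(k)}$. Put $\Psi=\sum_k\psi(\overline y^{(k)})$. Then, with an absolute constant $C$,
$$
\frac13\,e^{(\Psi-5)/\mu}\le J_H(\overline\by)\le Cm(1+\Psi)\,e^{(\Psi+2)/\mu}.
$$
The lower bound is realized by a well-balanced program of the form \eqref{orthant} whose master function is strictly convex in $\bx$.
\end{theorem}

The argument in \cite{pedregal} treats two constraints by reduction to one. In terms of speed the two cases are far apart. With one constraint and multiplier $R\ge1$, at most $1+R\log R$ steps bring the gap below one (Section \ref{secexp}). With two constraints and multiplier $(R,1)$, the worst case is $R^{(1+o(1))R}$ steps as $R\to\infty$. For instance, let $\chi$ be smooth and convex, with
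\begin{equation}\label{chi}
\chi=0\hbox{ on }(-\infty,2],\qquad\chi'=1\hbox{ on }[3,\infty).
\end{equation}
On the program
\begin{equation}\label{googol}
\hbox{Minimize in }\bx\in\R^2:\quad-100x^{(1)}-x^{(2)}+\chi\big(80x^{(1)}+x^{(2)}\big)\quad\hbox{subject to}\quad\bx\le\bcero,
\end{equation}
each of the first $10^{100}$ iterates is infeasible and has $\Delta_j\ge1$.

Section \ref{secdual} proves the upper bounds in Theorem \ref{main}, and Section \ref{secprel} prepares the tools for its lower bound. We then treat the exponential kernel, where a single step does all the damage, and finally a general kernel, where the damage has to be accumulated.

The closest earlier work concerns proximal methods. In dual terms, $\by_j$ maximizes $d(\by)-\sum_k\varphi(y^{(k)}/y_{j-1}^{(k)})$, where $\varphi$ is the conjugate of $H$. This proximal term is homogeneous of degree zero. Degree one gives the exponential method of multipliers \cite{tsengbertsekas} and nonlinear rescaling \cite{polyakteboulle}, and degree two gives the methods of \cite{atb}. Convergence proofs for those degrees use the sufficient conditions $\varphi'(u)\le\varphi''(1)\log u$ and $\varphi'(u)\le\varphi''(1)(u-1)$, respectively \cite{teboulle,atb}. Condition \eqref{logcond} is their analogue $\varphi'(u)\le\varphi''(1)(1-1/u)$, and Theorem \ref{main}(1) adapts that technique. For $H(t)=-\log(1-t)$ the iteration is the proximal method with Burg's entropy \cite{eggermont}, and the bound in (1) is classical; see \cite{dmt}, which also treats solutions on the boundary. Our contribution is the converse (2), together with the matching bounds.

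The proof of (2) prescribes the iterates, interpolates a convex function, and smooths it. This idea comes from performance estimation \cite{thg}, and it was used for lower bounds on Bregman methods in \cite{dtab}. Exponential lower bounds are also known for the running time of related methods in potential games \cite{apps}, and for the sensitivity of mirror descent to its initialization \cite{vssk}. We know of no earlier exponential lower bound for the iteration of \cite{pedregal}.

\section{A dual perspective on the iteration}\label{secdual}
Throughout the paper we write
$$
r=H',\quad\kappa=H''(0),\quad E(t)=t\,(r(t)-1),\quad q(t)=\frac1{r(t)}-1+\kappa t.
$$
The function $r$ is an increasing diffeomorphism onto $(0,\infty)$. We have $E(t)\ge c\min\{t^2,|t|\}$, and $q(t)=O(t^2)$ near $0$. Condition \eqref{logcond} says that $q\le0$. Unspecified constants depend only on $H$.

Fix an admissible program with multiplier $\overline\by>\bcero$. At step $j$, abbreviate
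$$
t_k=y_{j-1}^{(k)}g_k(\bx_j),\qquad u_k=\overline y^{(k)}/y_{j-1}^{(k)},\qquad E_j=\sum_kE(t_k).
$$
The master function is finite on an open set containing $\overline\bx$, and its minimizer satisfies $\nabla f(\bx_j)+\by_j\cdot\nabla\bbg(\bx_j)=\bcero$. By convexity,
\begin{equation}\label{dualvalue}
d(\by_j)=f(\bx_j)+\by_j\cdot\bbg(\bx_j),
\end{equation}
and hence $d(\by)\le d(\by_j)+\bbg(\bx_j)\cdot(\by-\by_j)$ for all $\by$. Take $\by=\overline\by$, where $d(\overline\by)=f(\overline\bx)$, and then $\by=\by_{j-1}$. With weak duality, this yields
\begin{equation}\label{basic}
0\le\Delta_j\le\sum_kt_k(u_k-r(t_k))\quad(j\ge1),\qquad E_j\le\Delta_{j-1}-\Delta_j\quad(j\ge2).
\end{equation}
In particular $\sum_{j\ge2}E_j\le\Delta_1$. Since $j\Delta_j\le\sum_{i\ge1}\Delta_i$, it will be enough to bound this last sum. Put
$$
D_j=\sum_k\left(\frac{\overline y^{(k)}}{y_j^{(k)}}-1-\log\frac{\overline y^{(k)}}{y_j^{(k)}}\right).
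$$
The update rule and the first part of \eqref{basic} give
\begin{equation}\label{lyap}
D_j+\kappa\Delta_j\le D_{j-1}+\sum_ku_kq(t_k)+\sum_k\big[\log r(t_k)-\kappa t_kr(t_k)\big].
\end{equation}
Moreover, $u-1-\log u\ge(\sqrt u-1)^2$ for $u>0$, so that for every $\theta>0$
\begin{equation}\label{ubound}
u_k\le\big(1+\sqrt{D_{j-1}}\big)^2\le(1+\theta)(D_{j-1}+1/\theta).
\end{equation}
The term $u_kq(t_k)$ in \eqref{lyap} explains the role of \eqref{logcond}: where $q$ is positive, it allows $D_j$ to grow by a factor in one step.

\begin{proof}[Proof of Theorem \ref{main}(1) and (3)]
For $|\rho|\le1/2$ we have $|t\rho|\le\frac34E(t)+C\rho^2$. This is immediate if $|r(t)-1|\ge2/3$, and the remaining values of $t$ lie in a compact interval, on which $E(t)\ge ct^2$. By \eqref{basic},
$$
\Delta_1+E_1\le\sum_kt_k(\overline y^{(k)}-1)\le\tfrac34E_1+C\delta^2.
$$
Therefore $\sum_{j\ge1}E_j\le E_1+\Delta_1\le4C\delta^2$. Also $D_0\le C\delta^2$.

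Next, $\log r(t)-\kappa tr(t)\le C_1E(t)$ for all $t$. Indeed, the left-hand side is $O(t^2)$ near $0$, is at most $\kappa|t|$ for $t<0$, and is at most $r(t)-1$ for $t>0$. If $q\le0$, summing \eqref{lyap} gives $\kappa\sum_j\Delta_j\le D_0+C_1\sum_jE_j$, which proves (1).

Under the hypothesis of (3) there is $C_2$ such that
$$
2\max\{q(t),0\}+C_1E(t)\le e^{C_2E(t)}-1\quad\hbox{for all }t,
$$
because $q(t)$ is $O(t^2)$ near $0$, at most $\kappa t$ for $t>0$, and at most $e^{C|t|}$ for $t<0$. Put $W_j=1+D_j$. From \eqref{lyap}, and \eqref{ubound} with $\theta=1$,
$$
W_j+\kappa\Delta_j\le W_{j-1}\Big(1+\sum_k\big(e^{C_2E(t_k)}-1\big)\Big)\le W_{j-1}e^{C_2E_j}.
$$
Iterating, we obtain $1+\kappa\sum_j\Delta_j\le W_0\exp(C_2\sum_jE_j)\le e^{C\delta^2}$. This proves (3), after enlarging $C$.
\end{proof}

\section{Some auxiliary constructions}\label{secprel}
For program \eqref{orthant}, the primal iterates can be read from the multipliers. Define the \emph{force} of a move from $y>0$ to $y'>0$ as
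$$
F(y,y')=\frac{r^{-1}(y'/y)}{y},
$$
and apply $F$ to vectors componentwise. The update rule says that $\bx_j=F(\by_{j-1},\by_j)$. Note that $F(\lambda y,\lambda y')=F(y,y')/\lambda$.

Our first lemma gives conditions under which a prescribed sequence of multipliers comes from a program.

\begin{lemma}\label{interp}
Let $\by_0=\buno,\by_1,\dots,\by_J$ and $\overline\by$ be positive vectors in $\R^m$, and put $\bx_i=F(\by_{i-1},\by_i)$. Suppose there are a number $v$, and affine functions $\ell_i$ with gradients $\bx_i$, such that
\begin{equation}\label{conditions}
\ell_i(\by_j)\ge\ell_j(\by_j),\qquad\ell_i(\overline\by)\ge v\ge\ell_j(\by_j)+2\qquad(1\le i,j\le J).
\end{equation}
Then there is a smooth, strongly convex $f$ for which \eqref{orthant} is admissible and well-balanced, has solution $\bcero$ and unique multiplier $\overline\by$, and has $\Delta_j>1$ for $j\le J$. Its first $J$ primal iterates can be made as close as we wish to $\bx_1,\dots,\bx_J$.
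\end{lemma}
\begin{proof}
Let
$$
f_0(\bx)=\max\Big\{v-\overline\by\cdot\bx,\ \max_{1\le j\le J}\big(\ell_j(\by_j)-\by_j\cdot\bx\big)\Big\}.
$$
By \eqref{conditions}, at $\bx=\bx_i$ every term is at most $\ell_i(\bcero)$, and the term $j=i$ equals $\ell_i(\bcero)$. Hence $-\by_i\in\partial f_0(\bx_i)$ and $f_0(\bx_i)+\by_i\cdot\bx_i=\ell_i(\by_i)$. The inclusion says that $\bx_i$ minimizes the strictly convex function $f_0(\bx)+\sum_kH(y_{i-1}^{(k)}x^{(k)})$. Near the origin, $f_0(\bx)=v-\overline\by\cdot\bx$.

Put $f_\epsilon=f_0*\omega_\epsilon+\epsilon|\bx|^2$, where $\omega_\epsilon$ is an even, nonnegative mollifier supported in the ball of radius $\epsilon$. This function is smooth and strongly convex, so its master function is coercive. For small $\epsilon$ we have $f_\epsilon(\bcero)=v$ and $\nabla f_\epsilon(\bcero)=-\overline\by$, which identifies the solution and the multiplier. Let $Y$ be the largest component of $\by_1,\dots,\by_J,\overline\by$. The minimizer $\bx$ of $L(\cdot,\by)$ satisfies
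$$
y^{(k)}r(y^{(k)}x^{(k)})=-\partial_kf_\epsilon(\bx)\le Y-2\epsilon x^{(k)}.
$$
So $x^{(k)}\le0$ whenever $y^{(k)}\ge Y$, and the program is well-balanced.

Finally, $f_\epsilon\to f_0$ locally uniformly. If convex functions converge uniformly on a ball around the unique minimizer of their limit, then their minimizers converge to it. By induction on $j\le J$, the iterates for $f_\epsilon$ tend to $(\bx_j,\by_j)$ as $\epsilon\to0$. By \eqref{dualvalue}, their gaps tend to $v-\ell_j(\by_j)\ge2$.
\end{proof}

The next lemma is the only place where the failure of \eqref{logcond} is used. It provides a finite sequence of moves which multiplies the sum of the reciprocals of the multipliers by a large factor, although the total force in each move is nonnegative.

\begin{lemma}\label{amplifier}
Suppose \eqref{logcond} fails. There are positive vectors $\ba_0=\buno,\ba_1,\dots,\ba_K$ in some $\R^n$, with forces $\bxi_h=F(\ba_{h-1},\ba_h)$, such that:
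\begin{enumerate}
\item some value $\alpha$ is taken by exactly $n_*$ components of $\ba_K$, where $n_*\ge120\alpha n$;
\item $\bxi_h\cdot U(\ba_K)\ge0$ for $1\le h\le K$ and every nondecreasing $U:(0,\infty)\to\R$, applied componentwise.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $t_0$ with $q(t_0)>0$. For a large integer $p$, put $t_1=\dots=t_p=-t_0/p$. Then $\sum_{i=0}^pt_i=0$, and
$$
\sum_{i=0}^p\Big(\frac1{r(t_i)}-1\Big)=q(t_0)+p\,q(-t_0/p)>0.
$$
So the mean $\theta$ of the numbers $1/r(t_i)$ exceeds $1$. Let $n=(p+1)^K$, index the components by words $\omega\in\{0,\dots,p\}^K$, and put
$$
a_h^{(\omega)}=r(t_{\omega_1})\cdots r(t_{\omega_h}),\qquad\hbox{so that}\qquad\xi_h^{(\omega)}=t_{\omega_h}/a_{h-1}^{(\omega)}.
$$
The reciprocals of the components of $\ba_K$ add up to $n\theta^K$, and they take at most $K+1$ values. For one of these values, $n_*/\alpha\ge n\theta^K/(K+1)$. This gives (1) when $K$ is large.

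For (2), fix all the letters of $\omega$ except the $h$-th. Then $a_{h-1}^{(\omega)}$ is fixed, and $a_K^{(\omega)}=a\,r(t_{\omega_h})$ with a fixed $a>0$. The corresponding part of the scalar product is a positive multiple of
$$
\sum_it_iU(a\,r(t_i))=\sum_it_i\big[U(a\,r(t_i))-U(a)\big],
$$
and every term on the right is nonnegative.
\end{proof}

We also need two scalar sequences. The first one falls under the constant force $-1$:
$$
b_0=1,\qquad b_{h+1}=b_hr(-b_h).
$$
It decreases to $0$, and $1/b_{h+1}-1/b_h\to\kappa$.

The second one rises. Fix an integer $K\ge1$ and a number $\Lambda\ge6$. Put $Z=\Lambda r^{-1}(\Lambda)$, which tends to infinity with $\Lambda$, and $z_l=Z\Lambda^l$ for $0\le l\le K+1$. Let $\gamma$ be the continuous, nonincreasing function on $[0,\infty)$ such that
$$
\gamma=1\hbox{ on }[0,2z_0],\qquad\gamma=\Lambda^{-l}\hbox{ on }[3z_{l-1},2z_l]\quad(1\le l\le K+1),
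$$
which is affine on the gaps between these intervals, and a constant multiple of $z^{-2}$ beyond $2z_{K+1}$. Its primitive $\phi(z)=\int_0^z\gamma$ is concave, and
$$
0\le\phi(z)\le\min\{z,\Phi\},\qquad\Phi=\int_0^\infty\gamma<\infty.
$$

For $z>0$, let $P(z)$ be the unique $z'>z$ with $F(z,z')=\gamma(z')$. In the region $z'>z$, the force increases with $z'$ and decreases with $z$. Hence $P$ is well defined and increasing. One checks that $P(z_{l-1})=z_l$ for $1\le l\le K+1$. We extend $(z_l)$ to an orbit of $P$ indexed by all the integers; for $l\le0$ this means solving $z_{l-1}r(z_{l-1})=z_l$.

The orbit tends to $0$ in the past and to $\infty$ in the future, since $\gamma$ would vanish at a finite positive limit. As $l\to-\infty$, we have $1/z_{l-1}-1/z_l\to\kappa$. As $l\to+\infty$, we have $z_l/z_{l-1}=r(z_{l-1}\gamma(z_l))\to1$, and so $z_l-z_{l-1}$ tends to $\kappa\lim z^2\gamma(z)>0$. Consequently,
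\begin{equation}\label{asymp}
b_l\sim\frac1{\kappa l},\qquad z_{-l}\sim\frac1{\kappa l},\qquad\lim\frac{z_l}l>0\qquad(l\to+\infty).
\end{equation}

We will use this orbit at different scales $\lambda>0$, stopped at height $1$. Put
$$
P_\lambda(y)=\min\{1,\lambda P(y/\lambda)\},
$$
a nondecreasing map. The \emph{line} of a move from $y\in(0,1]$ to $y'=P_\lambda(y)$ is
$$
\tau(u)=\phi(y'/\lambda)+F(y,y')(u-y').
$$

\begin{lemma}\label{rise}
Suppose $\lambda z_{K+1}<1$.
\begin{enumerate}
\item For each such move, and $0\le u\le1$, we have $\tau(u)\ge\phi(u/\lambda)$ and $\tau(u)\ge F(y,y')u\ge0$.
\item Consider the orbit $y_l=\min\{1,\lambda z_l\}$ of $P_\lambda$, and let $\tau_l$ be the line of the move ending at $y_l$. If $h=\max\{l,0\}$ is at most $K$, then $\tau_l$ has slope $\Lambda^{-h}/\lambda$, and for every $l'>h$
$$
\tau_l(y_{l'})-\phi(y_{l'}/\lambda)\ge\frac{\Lambda^{-h}y_{l'}}{4\lambda},\qquad
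\tau_{l'}(y_l)-\phi(y_l/\lambda)\ge\frac Z2.
$$
\end{enumerate}
\end{lemma}
\begin{proof}
If $y'<1$, then $\tau$ is the tangent to $\phi(\cdot/\lambda)$ at $y'$. If $y'=1$, then
$$
0\le F(y,1)\le\gamma(P(y/\lambda))/\lambda\le\gamma(1/\lambda)/\lambda,
$$
and $\tau$ lies above that tangent on $[0,1]$. This proves the first inequality in (1). The second follows from $\tau(0)\ge0$.

In (2) the slope is $\gamma(z_l)/\lambda=\Lambda^{-h}/\lambda$. Put $\zeta=y_{l'}/\lambda$, so that $\zeta\ge z_{h+1}\ge6z_h$. The slope of $\tau_{l'}$ is at most $\gamma(\zeta)/\lambda$. Hence the two differences are at least
$$
\int_{z_l}^\zeta(\Lambda^{-h}-\gamma(z))\,dz\quad\hbox{and}\quad\int_{z_l}^\zeta(\gamma(z)-\gamma(\zeta))\,dz,
$$
respectively. Both integrands are nonnegative. The first is at least $\Lambda^{-h}/2$ on $[3z_h,\zeta]$, an interval of length at least $\zeta/2$. The second is at least $\Lambda^{-h}/2$ on $[z_h,2z_h]$, an interval of length $Z\Lambda^h$.
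\end{proof}

\section{The exponential kernel}\label{secexp}
In this section $r(t)=e^t$ and $\kappa=1$. The tools of Section \ref{secprel} are not needed yet.

\begin{proof}[Proof of Theorem \ref{expthm}]
We prove the two bounds in separate lemmas. Assume, after relabelling, that $\overline y^{(m)}=\mu$. For $k<m$, choose $p^{(k)}>0$ with
$$
(\overline y^{(k)}-p^{(k)})\log p^{(k)}=\psi(\overline y^{(k)}).
$$
Put $p^{(m)}=0$ and $\bw=\overline\by-\bp$. With $\chi$ as in \eqref{chi}, consider \eqref{orthant} for
$$
f(\bx)=-\overline\by\cdot\bx+\chi(\bw\cdot\bx).
$$
The solution is $\bcero$, the optimal value is $0$, and the multiplier is $\overline\by$. The master function is strictly convex, and it is coercive because $\chi\ge0$. The program is well-balanced because $\nabla f$ is bounded, as in the proof of Lemma \ref{interp}.

\begin{lemma}\label{explower}
For this program, $\Delta_j<1$ implies $j>\frac13e^{(\Psi-5)/\mu}$.
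\end{lemma}
\begin{proof}
We have $\by_j=-\nabla f(\bx_j)=\bp+\sigma_j\bw$, where $\sigma_j=1-\chi'(\bw\cdot\bx_j)$. The last component $y_j^{(m)}=\mu\sigma_j$ is positive. Therefore
\begin{equation}\label{three}
\bw\cdot\bx_j<3\quad\hbox{for all }j\ge1.
\end{equation}
In the first step, $x_1^{(k)}=\log(p^{(k)}+\sigma_1w^{(k)})$. For $k<m$, whatever the sign of $w^{(k)}$,
$$
w^{(k)}x_1^{(k)}\ge w^{(k)}\log p^{(k)}=\psi(\overline y^{(k)}).
$$
Since $\mu\le1$, we have $\psi(\mu)\le1/e$. Thus \eqref{three} gives $3>\Psi-1+\mu\log(\mu\sigma_1)$. Using $\log\mu\ge-1/\mu$, we find that
$$
1/\sigma_1>e^{(\Psi-5)/\mu}.
$$
For $j\ge2$, the component $x_j^{(k)}$ has the sign of $(\sigma_j-\sigma_{j-1})w^{(k)}$. So the terms of $\bw\cdot\bx_j$ are all nonnegative or all nonpositive, and \eqref{three} implies $\mu x_j^{(m)}<3$. By the update rule,
$$
\frac1{\sigma_j}\ge\frac{e^{-3\sigma_{j-1}}}{\sigma_{j-1}}\ge\frac1{\sigma_{j-1}}-3.
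$$
Finally, write $s=\bw\cdot\bx_j$. By \eqref{dualvalue}, the convexity of $\chi$, and $\chi(2)=0$,
$$
\Delta_j=s\chi'(s)-\chi(s)\ge2\chi'(s)=2(1-\sigma_j).
$$
If $\Delta_j<1$, then $2>1/\sigma_j\ge1/\sigma_1-3(j-1)$, and so $j>1/(3\sigma_1)$.
\end{proof}

\begin{lemma}
For every admissible program with multiplier $\overline\by$,
$$
\sum_{j\ge1}\Delta_j\le Cm(1+\Psi)e^{(\Psi+2)/\mu}.
$$
\end{lemma}
\begin{proof}
We first note that $0\le q(t)\le e^{E(t)}-1$. For $t\ge0$ this holds because $q(t)\le t^2/2\le E(t)$. For $t\le0$,
$$
\log(1+q(t))=-t+\log(1+te^t)\le E(t).
$$
The last sum in \eqref{lyap} equals $-E_j\le0$. Put $\theta=1/(1+\Psi)$ and $W_j=D_j+1/\theta$. By \eqref{ubound} and Bernoulli's inequality,
$$
W_j+\Delta_j\le W_{j-1}\big(1+(1+\theta)(e^{E_j}-1)\big)\le W_{j-1}e^{(1+\theta)E_j}.
$$
By \eqref{basic}, $\sum_{j\ge2}E_j\le\Delta_1\le\Psi$. It follows that
\begin{equation}\label{tail}
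\sum_{j\ge1}\Delta_j\le\Psi+(D_1+1+\Psi)e^{\Delta_1+1}.
\end{equation}

It remains to examine the first step. Since $\psi\ge0$, \eqref{basic} gives
$$
0\le\Delta_1\le\Psi+t_k(\overline y^{(k)}-e^{t_k})\quad\hbox{for each }k.
$$
If $t_k<0$, the right-hand side is at most $\Psi+\mu t_k+1$. Hence $\Delta_1-t_k\le(\Psi+1)/\mu$, and this is also true if $t_k\ge0$. Separating the cases $t_k\ge1$ and $t_k<1$, we also get $e^{t_k}\le\overline y^{(k)}+\Psi+3$. Now $u-1-\log u\le u+1/u-2$, so
$$
D_1\le\sum_k\overline y^{(k)}e^{-t_k}+\frac{m(\Psi+3)}\mu.
$$
Taking $t=1$ in the definition of $\psi$ shows that $\sum_k\overline y^{(k)}\le\Psi+3m$. Therefore
$$
D_1e^{\Delta_1}\le\Big(\Psi+3m+\frac{m(\Psi+3)}\mu\Big)e^{(\Psi+1)/\mu}.
$$
We conclude from \eqref{tail} and $1/\mu\le e^{1/\mu}$.
\end{proof}
Since $j\Delta_j\le\sum_i\Delta_i$, the two lemmas prove the theorem.
\end{proof}

Program \eqref{googol} corresponds to $\overline\by=(100,1)$, with $\bp$ rounded to $(20,0)$. The proof of Lemma \ref{explower} gives $\log(1/\sigma_1)>80\log20-3>236$. Thus $\sigma_j\le1/2$ for $j\le10^{100}$. For these $j$ we have $\Delta_j\ge1$ and $80x_j^{(1)}+x_j^{(2)}>2$, so $\bx_j$ is infeasible.

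For comparison, take a single constraint with multiplier $R\ge1$. If $u\ge1$, the inequality $0\le t(u-e^t)$ in \eqref{basic} forces $0\le t\le\log u$. By induction, $1\le y_{j-1}\le y_j\le R$ and $\Delta_j\le R\log(y_j/y_{j-1})$. Hence $\sum_j\Delta_j\le R\log R$, which gives the bound quoted in the introduction.

\section{The case of a general kernel}
If $H'$ decays slowly, one step cannot make a multiplier exponentially small. We will instead apply Lemma \ref{amplifier} many times, each time to fresh coordinates. The coordinates made small by one application rise slowly, and meanwhile the next group is pushed down. Then the lemma is applied to that group, and the cycle is repeated with twice the duration.

\begin{proposition}\label{cascade}
Suppose \eqref{logcond} fails. There are $c_0,C_0>0$, depending only on $H$, with the following property. For every integer $M\ge1$ there are integers $m_0\le C_0M$ and $J\ge2^M$, vectors $\by_0\in[c_0,1]^{m_0}$ and $\by_1,\dots,\by_J\in(0,1]^{m_0}$, and affine functions $\ell_i$ with gradients $\bx_i=F(\by_{i-1},\by_i)$, such that:
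\begin{enumerate}
\item conditions \eqref{conditions} hold with $\overline\by=\buno$ and some $v\in[2,C_0M]$;
\item $\ell_i(\by_0)\ge-C_0M$ and $\max_kx_i^{(k)}\ge2$ for $1\le i\le J$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1. Constants.} None of the following choices depends on $M$. Take $n$, $K$, $n_*$, $\alpha$, $\ba_h$, $\bxi_h$ from Lemma \ref{amplifier}. Let $A$ be the largest component of $\ba_0,\dots,\ba_K$, and let
$$
B=\max\Big\{4n,\ \max_{h,h'}|\bxi_h\cdot\ba_{h'}|\Big\}.
$$
Choose $\Lambda\ge6$ so that $Z\ge4B$. This fixes $\phi$, $\Phi$, and $(z_l)$. By \eqref{asymp}, there is a positive integer $T'$ with
\begin{equation}\label{Tprime}
z_{-T'}\le1,\qquad z_{pT'}\ge12n\Phi\Lambda^Kp\quad(p=1,2,\dots).
\end{equation}
Next choose an integer $T\ge2T'$ so large that, with $T_s=2^sT$, for all $s\ge1$
\begin{equation}\label{T}
Ab_T\le1,\quad\frac A\alpha z_{-T}\le z_{-2T'},\quad3\le\frac{2b_{T_{s-1}}}{z_{-T_s}}\le5,\quad|r^{-1}(2^{-1/T_s})|\le2^{-s-2}.
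\end{equation}
This is possible by \eqref{asymp}, and because $r^{-1}$ is smooth and vanishes at $1$. Finally choose $\eta\in(0,1]$ with
$$
5\alpha\eta z_{K+1}<1,\qquad\frac{\Lambda^{-K}}{5\alpha\eta}\ge12(2n\Phi+B+2).
$$
Put $\eta_s=2^{-s}\eta$ for $s\ge0$, and $\lambda_s=\alpha\eta_{s-1}b_{T_{s-1}}/z_{-T_s}$ for $s\ge1$. By \eqref{T}, $3\alpha\eta_s\le\lambda_s\le5\alpha\eta_s$. So the scales $\lambda_s$ decrease, and Lemma \ref{rise} applies to each of them.

\medskip
\emph{Step 2. The vectors.} For $1\le s\le M$ put
$$
w_s=\lceil2^{-s}M\rceil,\qquad\nu_s=n_*w_s,\qquad v=(2n\Phi+B+2)M.
$$
The numbers $w_s$ do not increase, and the choice of $\eta$ gives
\begin{equation}\label{large}
\nu_s\Lambda^{-K}/\lambda_s\ge12v.
\end{equation}
The coordinates are divided into groups $1,\dots,M$. Group $s$ consists of $w_s$ blocks of $n$ coordinates, so that $m_0=n\sum_sw_s\le2nM$. In $\by_0$, each block of group $1$ equals $\eta_0b_{T_0}\ba_K$, and all the other coordinates equal $\eta_1$. These values lie in an interval $[c_0,1]$ independent of $M$.

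Time is divided into stages $1,\dots,M$. Stage $s$ consists of $T_s$ \emph{slow} steps followed by $K$ \emph{fast} steps, so that $J\ge2^M$. During stage $s$ the coordinates move as follows; rules for groups beyond $M$ are void.
\begin{enumerate}
\item The groups $s'\le s$ are \emph{active}. At each step, each coordinate of group $s'$ moves by $P_{\lambda_{s'}}$.
\item The coordinates of group $s+1$ start at $\eta_s$, and equal $\eta_sb_h$ after the $h$-th slow step. Each of its blocks equals $\eta_sb_{T_s}\ba_h$ after the $h$-th fast step.
\item The coordinates of the groups $s'\ge s+2$ start at $\eta_s$. In slow steps they move by $y\mapsto y\,r(-\beta_sy/\eta_s)$, where $\beta_s>0$ is chosen so that they end at $\eta_{s+1}$. In fast steps they do not move.
\end{enumerate}
The number $\beta_s$ exists by the intermediate value theorem. Since $y\ge\eta_s/2$ throughout rule (3), we have $1/2\le r(-\beta_s/2)^{T_s}$. Hence $\beta_s\le2^{-s-1}$ by \eqref{T}.

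We record three consequences. First, during stage $s$ all inactive coordinates are at most $\eta_s$. In the slow steps their forces are negative and constant in time, namely $-1/\eta_s$ or $-\beta_s/\eta_s$. The sum $Q_s$ of the absolute values of these forces satisfies
\begin{equation}\label{push}
Q_s\le\frac{nw_s+2nM\beta_s}{\eta_s}\le\frac{2nw_s}{\eta_s}\le\frac{\nu_s}{12\lambda_s},
\end{equation}
where the last inequality uses $n_*\ge120\alpha n$.

Secondly, each block of group $s$ enters stage $s$ at $\eta_{s-1}b_{T_{s-1}}\ba_K=\lambda_sz_{-T_s}\ba_K/\alpha$. Thus $\nu_s$ coordinates of the group enter at $\lambda_sz_{-T_s}$. We call them its \emph{leaders}. They follow the orbit $\min\{1,\lambda_sz_l\}$. Their index $l$ is at most $0$ after a slow step of stage $s$, equals $h$ after its $h$-th fast step, and exceeds $K$ in later stages.

Thirdly, by \eqref{T} and the monotonicity of $P$, every coordinate $y$ of group $s$ satisfies
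\begin{equation}\label{ceiling}
y\le\min\{1,\lambda_sz_{h-2T'}\}\quad\hbox{after $h$ active steps.}
\end{equation}

\medskip
\emph{Step 3. The affine functions.} Let $\mathcal A_i$ be the set of coordinates active at step $i$. For $k\in\mathcal A_i$, let $\tau_{i,k}$ be the line of the move of coordinate $k$ at that step. Define
$$
\ell_i(\by)=\sum_{k\in\mathcal A_i}\tau_{i,k}(y^{(k)})+\pi_i(\by),\qquad\pi_i(\by)=\sum_{k\notin\mathcal A_i}x_i^{(k)}y^{(k)}.
$$
The gradient of $\ell_i$ is $\bx_i$. Writing $\phi_k=\phi(\cdot/\lambda_s)$ for $k$ in group $s$, we have
\begin{equation}\label{own}
\ell_j(\by_j)=\sum_{k\in\mathcal A_j}\phi_k(y_j^{(k)})+\pi_j(\by_j).
\end{equation}

Let $i$ be the $h$-th fast step of stage $s$. Then $\pi_i(\by)$ is the sum of the scalar products of $\bxi_h/(\eta_sb_{T_s})$ with the blocks of group $s+1$ in $\by$. In any $\by_j$, such a block is a constant vector, or one of the vectors $\eta_sb_{T_s}\ba_{h'}$, or the image of $\ba_K$ under a nondecreasing function. Lemma \ref{amplifier}(2) covers the first and third cases, and the definition of $B$ covers the second. Hence
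\begin{equation}\label{fast}
\pi_i(\by_j)\ge-Bw_s\quad(0\le j\le J),\qquad\pi_i(\buno)\ge0\qquad\hbox{if $i$ is a fast step of stage $s$.}
\end{equation}
The definition of $B$, and the sign of the forces in slow steps, also give
\begin{equation}\label{ownpi}
\pi_j(\by_j)\le Bw_s\quad\hbox{if $j$ is a step of stage $s$ or of a later stage.}
\end{equation}

We must show that $\ell_i(\by_j)\ge\ell_j(\by_j)$ for $i\ne j$. If $i$ and $j$ are slow steps of the same stage, then $\mathcal A_i=\mathcal A_j$ and $\pi_i=\pi_j$, and Lemma \ref{rise}(1) suffices. In all other cases, let $s$ be the stage of the earlier of the two steps, and let $l<l'$ be the indices of the leaders of group $s$ after the two steps. Then $h=\max\{l,0\}\le K$ and $l'>h$, so Lemma \ref{rise}(2) applies to these leaders. Put
$$
S=\sum_{k\in\mathcal A_i\cap\mathcal A_j}\big[\tau_{i,k}(y_j^{(k)})-\phi_k(y_j^{(k)})\big].
$$
All the terms of $S$ are nonnegative, and they include those of the leaders of group $s$.

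\medskip
\emph{Step 4. The case $j<i$.} Here
$$
\ell_i(\by_j)-\ell_j(\by_j)=S-\pi_j(\by_j)+S',\qquad S'=\pi_i(\by_j)+\sum_{k\in\mathcal A_i\setminus\mathcal A_j}\tau_{i,k}(y_j^{(k)}).
$$
Lemma \ref{rise}(2) gives $S\ge\nu_sZ/2\ge2Bw_s$. By \eqref{ownpi}, it is enough to prove that $S'\ge-Bw_s$. The terms $\tau_{i,k}(y_j^{(k)})$ are nonnegative, so \eqref{fast} settles the matter if $i$ is fast.

If $i$ is slow, it belongs to a stage $s'>s$. When $s'=s+1$, \eqref{push} gives
$$
\pi_i(\by_j)\ge-Q_{s+1}\eta_s\ge-4nw_s\ge-Bw_s.
$$
When $s'\ge s+2$, all the coordinates of the groups $s',s'+1,\dots$ have the same value $y$ in $\by_j$. Each leader of group $s'$ contributes at least $y/\lambda_{s'}$ to $S'$, by Lemma \ref{rise}. So $S'\ge(\nu_{s'}/\lambda_{s'}-Q_{s'})y\ge0$.

\medskip
\emph{Step 5. The case $i<j$.} Now
$$
\ell_i(\by_j)-\ell_j(\by_j)=S-\pi_j(\by_j)+\pi_i(\by_j)-S'',\qquad S''=\sum_{k\in\mathcal A_j\setminus\mathcal A_i}\phi_k(y_j^{(k)}).
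$$
Put $\zeta=\min\{z_{l'},1/\lambda_s\}$ and $X=\nu_s\Lambda^{-h}\zeta/12$. Lemma \ref{rise}(2) gives $S\ge3X$. Since $\zeta\ge z_{h+1}$, we have $X\ge w_sZ/2\ge Bw_s$. We show that each of the three other terms costs at most $X$.

The inequality $\pi_j(\by_j)\le X$ follows from \eqref{ownpi}.

If $i$ is fast, then $\pi_i(\by_j)\ge-X$ by \eqref{fast}. If $i$ is slow, then $h=0$. Consider a coordinate of $\by_j$ in a group beyond $s$. If it is inactive, it is at most $\eta_s$. If it is active, it has made fewer than $l'$ active steps and its scale is smaller than $\lambda_s$, so it is at most $\lambda_s\zeta$ by \eqref{ceiling}. By \eqref{push},
$$
-\pi_i(\by_j)\le Q_s\max\{\eta_s,\lambda_s\zeta\}\le\max\{2nw_s,\nu_s\zeta/12\}\le X.
$$

Finally, $S''$ vanishes unless $j$ lies in a stage $s+p$ with $p\ge1$. In that case $j$ comes $l'-K$ steps after the end of stage $s$. If $l'-K\le T'$, then $p=1$, and each term of $S''$ is at most $z_{-T'}\le1$ by \eqref{ceiling}. So $S''\le nw_s\le X$. If $l'-K>T'$, then $l'\ge pT'$, because every stage has at least $2T'$ steps. We then use
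$$
S''\le n\Phi\min\{pw_s,2M\}.
$$
When $\zeta=z_{l'}$, \eqref{Tprime} gives $X\ge n\Phi pw_s$. When $\zeta=1/\lambda_s$, \eqref{large} gives $X\ge v\ge2n\Phi M$. In both cases $S''\le X$.

\medskip
\emph{Step 6. The remaining inequalities.} By \eqref{own} and \eqref{ownpi},
$$
\ell_j(\by_j)\le2nM\Phi+BM\le v-2.
$$
Let $i$ be a step of stage $s$. Each leader of group $s$ has force at least $\Lambda^{-K}/\lambda_s>\Lambda^{-K}z_{K+1}\ge2$. Lemma \ref{rise}(1), together with \eqref{push} or \eqref{fast}, and then \eqref{large}, gives
$$
\ell_i(\buno)\ge\tfrac{11}{12}\,\nu_s\Lambda^{-K}/\lambda_s\ge v.
$$
If $i$ is fast, or if $s=1$, then $\ell_i(\by_0)\ge\pi_i(\by_0)\ge-BM$ by \eqref{fast} or \eqref{push}. Otherwise all the coordinates of the groups $s,s+1,\dots$ equal $\eta_1$ in $\by_0$, and $\ell_i(\by_0)\ge(\nu_s/\lambda_s-Q_s)\eta_1\ge0$. The proposition holds with $C_0=2n\Phi+B+2$.
\end{proof}

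The sequence just built does not start at $\buno$. We reach its starting point in one extra step, which the initial error in the other coordinates makes possible.

\begin{proof}[Proof of Theorem \ref{main}(2)]
Let $M=\lfloor c_2\delta^2\rfloor$, where $c_2>0$ is a small constant fixed below, and let $\delta_0=c_2^{-1/2}$. Since $\delta^2\le m/4$, we may assume that $C_0M\le m/2$. Denote by $\tilde\by_j$ and $\tilde\ell_i$ the vectors and functions of Proposition \ref{cascade}. Put $\rho_k=\overline y^{(k)}-1$, and order the coordinates so that $|\rho_k|$ is nondecreasing. Then
$$
\sum_{k>m_0}\rho_k^2\ge\delta^2/2.
$$
Starting from $\by_0=\buno$, we define $\by_1,\dots,\by_{J+1}$ separately on the two sets of coordinates.

For $k\le m_0$ and $j\ge1$, put $y_j^{(k)}=\overline y^{(k)}\tilde y_{j-1}^{(k)}$. Given $\by\in\R^m$, write $\tilde\by=(y^{(k)}/\overline y^{(k)})_{k\le m_0}$. In these variables the first step has force $\tilde\bx_0$, with components $F(1/\overline y^{(k)},\tilde y_0^{(k)})$. They are bounded in terms of $H$ alone. Hence the affine function
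$$
\tilde\ell_0(\tilde\by)=-C_0M+\tilde\bx_0\cdot(\tilde\by-\tilde\by_0)
$$
is at least $-C_3M$ on $[0,1]^{m_0}$, for a constant $C_3$.

For $k>m_0$, put $y_1^{(k)}=p_k=1+(1-\vartheta)\rho_k$, where $0<\vartheta\le1/2$, and put $y_j^{(k)}=\overline y^{(k)}$ for $j\ge2$. The first two forces, $F_k=F(1,p_k)$ and $F_k'=F(p_k,\overline y^{(k)})$, satisfy
$$
\rho_kF_k\ge c_1\rho_k^2,\qquad0\le\rho_kF_k'\le C_4\vartheta\rho_k^2,
$$
with positive constants independent of $\vartheta$. Fix $\vartheta$ with $C_4\vartheta\le c_1/2$. Define
$$
\ell_2'(\by)=\sum_{k>m_0}F_k'\,(y^{(k)}-\overline y^{(k)}),\qquad
\ell_1'(\by)=\ell_2'(\by_1)+\sum_{k>m_0}F_k\,(y^{(k)}-p_k),
$$
and $\ell_i'=0$ for $i\ge3$. Then $\ell_1'(\by_1)=\ell_2'(\by_1)\le0$. At $\overline\by$, and at every $\by_j$ with $j\ge2$, the function $\ell_2'$ vanishes, and $\ell_1'$ takes the value
$$
\sum_{k>m_0}(F_k-F_k')\vartheta\rho_k\ge c_1\vartheta\delta^2/4.
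$$
We choose $c_2$ so small that this is at least $(C_0+C_3)M$.

The function $\ell_i(\by)=\tilde\ell_{i-1}(\tilde\by)+\ell_i'(\by)$ has gradient $F(\by_{i-1},\by_i)$ for $1\le i\le J+1$. We check \eqref{conditions}, with the number $v$ of Proposition \ref{cascade}. First, $\ell_j(\by_j)\le\tilde\ell_{j-1}(\tilde\by_{j-1})\le v-2$ for every $j$. If $i\ge2$, then $\ell_i(\overline\by)=\tilde\ell_{i-1}(\buno)\ge v$, and the inequality $\ell_i(\by_j)\ge\ell_j(\by_j)$ holds for each of the two summands; for $j=1$ this uses part (2) of the proposition. If $i=1$, then at $\overline\by$ and at every $\by_j$ with $j\ge2$,
$$
\ell_1\ge-C_3M+(C_0+C_3)M\ge v.
$$
So \eqref{conditions} holds.

For $2\le j\le J+1$, the force $F(\by_{j-1},\by_j)$ has a component at least $2/\overline y^{(k)}\ge4/3$. Lemma \ref{interp} now provides a program with $\Delta_j>1$ and $\max_kx_j^{(k)}>1$ for all these $j$. Since $J\ge2^M$ and $M\ge c_2\delta^2/2$, the proof is complete.
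\end{proof}

\begin{thebibliography}{99}
\bibitem{apps} I. Anagnostides, I. Panageas, N. Patris, T. Sandholm, \textit{(Doubly) exponential lower bounds for follow the regularized leader in potential games}, arXiv:2601.23248, 2026.

\bibitem{atb} A. Auslender, M. Teboulle, S. Ben-Tiba, \textit{Interior proximal and multiplier methods based on second order homogeneous kernels}, Math. Oper. Res. 24 (1999), 645--668.

\bibitem{chenteboulle} G. Chen, M. Teboulle, \textit{Convergence analysis of a proximal-like minimization algorithm using Bregman functions}, SIAM J. Optim. 3 (1993), 538--543.

\bibitem{dmt} A. De Marchi, Y. Malitsky, A. B. Taylor, \textit{Mirror descent algorithms with logarithmic barriers}, arXiv:2608.22834, 2026.

\bibitem{dtab} R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, J. Bolte, \textit{Optimal complexity and certification of Bregman first-order methods}, arXiv:1911.08510, 2019.

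\bibitem{eggermont} P. P. B. Eggermont, \textit{Multiplicative iterative algorithms for convex programming}, Linear Algebra Appl. 130 (1990), 25--42.

\bibitem{guler} O. G\"uler, \textit{On the convergence of the proximal point algorithm for convex minimization}, SIAM J. Control Optim. 29 (1991), 403--419.

\bibitem{pedregal} P. Pedregal, \textit{Constrained optimization through fixed point techniques}, arXiv:1409.5249, 2014.

\bibitem{polyakteboulle} R. Polyak, M. Teboulle, \textit{Nonlinear rescaling and proximal-like methods in convex optimization}, Math. Program. 76 (1997), 265--284.

\bibitem{thg} A. B. Taylor, J. M. Hendrickx, F. Glineur, \textit{Smooth strongly convex interpolation and exact worst-case performance of first-order methods}, Math. Program. 161 (2017), 307--345.

\bibitem{teboulle} M. Teboulle, \textit{Convergence of proximal-like algorithms}, SIAM J. Optim. 7 (1997), 1069--1083.

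\bibitem{tsengbertsekas} P. Tseng, D. P. Bertsekas, \textit{On the convergence of the exponential multiplier method for convex programming}, Math. Program. 60 (1993), 1--19.

\bibitem{vssk} S. Vansover-Hager, M. Schliserman, O. Schlisselberg, T. Koren, \textit{Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity}, arXiv:2606.11431, 2026.
\end{thebibliography}
\end{document}
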